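# Almost sure universality of continuously additive models for analytic predictors

Claude

*Autonomous unpublished manuscript*

## Summary

The continuously additive model expresses a regression function as the integral of a surface along the graph of a predictor curve. We ask how much this form restricts the regression. For a predictor with real analytic paths and arbitrary distribution, we prove that every measurable functional equals such an integral almost surely, with a surface that is infinitely differentiable except at one endpoint of the time domain. Smooth compactly supported surfaces yield a dense subset of $L^r$ for every $0<r<1$, and this can fail for $r=1$. Among Denjoy–Carleman classes of paths, the representation holds for all distributions precisely when the class is quasi-analytic. We also prove density in $L^2$ for almost every draw of the loadings in a factor model, if the loadings are independent copies of a centred Gaussian process of infinite rank and the scores have an exponential moment. For fully observed analytic predictors, nonlinear least squares with a logistic link is consistent for every response in $[0,1]$. For the same predictors, under additive errors with a density, no test of continuous additivity has power above its level.

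*Some key words*: Additive model; Functional regression; Kakeya set; Quasi-analytic class; Ridge function; Universal consistency; Wiener chaos.

## 1. Introduction

Additivity is a classical way of restricting a regression function so that it can be estimated in high dimensions (Stone, 1985). For a predictor curve $X$ on $[0,1]$, Müller et al. (2013) let the time grid of an additive model become dense and arrived at the continuously additive model, whose uncentred form is
$$
E(Y\mid X)=A_g(X),\qquad A_g(X)=\int_0^1 g\{t,X(t)\}\,\mathrm dt ; \tag{1}
$$
see also McLean et al. (2014). They suggested that its good performance comes from being more flexible than competing models while escaping the curse of dimensionality. Wang & Ruppert (2015) obtained minimax prediction rates when (1) holds with $g$ in a reproducing kernel Hilbert space. Such theory takes the model as given. It does not say which regression functions have this form, or can be approximated by it.

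Since (1) contains no interactions between different times, one expects it to be a severe restriction. We show that for analytic curves it is no restriction, provided the surface may be singular at $t=1$. This holds for every distribution of the curves, of finite or infinite rank. It applies to any square-integrable predictor after presmoothing with a Gaussian kernel. We determine the exact smoothness threshold for this phenomenon and show that it extends to mean square approximation for almost all predictors in a broad class of factor models.

The closest earlier work lies outside statistics. For predictors of finite rank, (1) is a superposition of ridge functions with directions on a curve. These are dense for locally uniform convergence if and only if no nonzero homogeneous polynomial vanishes on the directions (Vostrecov & Kreines, 1961; Lin & Pinkus, 1993); Cuesta-Albertos et al. (2007) give a related Cramér–Wold theorem in Hilbert space. The condition already fails for $X(t)=\xi_0+\xi_1t+\xi_2t^2$, where smooth surfaces give solutions of the wave equation $\partial^2A_g/\partial\xi_0\partial\xi_2=\partial^2A_g/\partial\xi_1^2$. Our main theorem needs no such condition. Unlike the superposition theorem of Kolmogorov (1957), it also uses no specially constructed inner functions.

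The proof draws on Kakeya constructions. These underlie the theorems of Davies (1952) and Falconer (1986) on sets with prescribed projections, and the nonlinear versions of Chang et al. (2023, 2026). Those results concern sets and finite-dimensional families of curves. Here we prescribe the values of integrals, on infinite-dimensional families carrying arbitrary measures. The new step is an induction on derivatives. A Kakeya construction lets nonnegative additive functionals detect the slope of a curve, and nonnegativity allows the construction to be repeated until all Taylor coefficients have been reached.

## 2. Representation by continuously additive models

Throughout, $X$ is a random element of $C[0,1]$, and a functional is a real Borel function $F$ on that space. For a nonempty open interval $W\subset(0,1)$, let $\mathcal G(W)$ consist of the infinitely differentiable surfaces with compact support in $W\times\mathbb R$. We write $\mathcal G$ when $W=(0,1)$. We do not impose the normalization $E[g\{t,X(t)\}]=0$, which for bounded surfaces only separates out an intercept.

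*Property* 1. The paths of $X$ are infinitely differentiable on $(0,1)$. For each $t\in(0,1)$, the curve $X$ is almost surely equal to a measurable function of $\{X(t),X'(t),X''(t),\ldots\}$.

*Example* 1. Every process whose paths are real analytic on $[0,1]$ has Property 1. This includes all finite expansions in polynomials or trigonometric functions, whatever the distribution of the coefficients, and Gaussian processes with squared exponential covariance.

*Example* 2. Let $X_0$ be any random element of $L^2[0,1]$, and let $K_\tau$ be a Gaussian kernel with any bandwidth $\tau>0$. The presmoothed curve
$$
X(t)=\int_0^1K_\tau(t-s)X_0(s)\,\mathrm ds\Big/\int_0^1K_\tau(t-s)\,\mathrm ds
$$
is analytic. The map $X_0\mapsto X$ is continuous, and it is injective by analytic continuation and Fourier transformation. It therefore has a Borel inverse on its range, and $E(Y\mid X)=E(Y\mid X_0)$ for every integrable $Y$.

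**Theorem 1.** *Suppose that $X$ has Property 1, and let $F$ be any functional.*

(a) *Let $0<r<1$ and $E|F(X)|^r<\infty$. For every $W$ and every $\epsilon>0$, there is a $g\in\mathcal G(W)$ with*
$$
E|F(X)-A_g(X)|^r<\epsilon .
$$
*If $F\geqslant0$, one can take $g\geqslant0$.*

(b) *Without any moment condition, there is a surface $g$, infinitely differentiable on $[0,1)\times\mathbb R$, such that almost surely*
$$
\int_0^1|g\{t,X(t)\}|\,\mathrm dt<\infty,\qquad F(X)=\int_0^1g\{t,X(t)\}\,\mathrm dt. \tag{2}
$$
*For any given $\delta\in(0,1)$, it can be chosen to vanish for $t\leqslant1-\delta$.*

Thus (1) holds, in the sense of (2), for every integrable response. Quadratic functionals, single index models, the maximum of the curve and indicators of arbitrary events all have this form. By truncation, part (a) shows that every $F(X)$ is a limit in probability of variables $A_g(X)$ with $g\in\mathcal G(W)$. Passing to Riemann sums shows that it is also a limit in probability of ordinary additive models on increasingly dense grids.

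The smoothness requirement on the paths is sharp. For a positive log-convex sequence $(M_k)$ with $M_0=1$, the Denjoy–Carleman class $C\{M_k\}$ consists of the smooth functions $x$ on $[0,1]$ for which there is an $a>0$ with $\sup_t|x^{(k)}(t)|\leqslant a^{k+1}M_k$ for all $k\geqslant0$. The choice $M_k=k!$ gives the analytic functions.

**Theorem 2.** *The following statements are equivalent.*

(i) *The class $C\{M_k\}$ is quasi-analytic, that is, $\sum_{k\geqslant1}M_{k-1}/M_k=\infty$.*

(ii) *For every $X$ with paths in $C\{M_k\}$, every functional has a representation as in Theorem* 1(b).

(iii) *For every such $X$ and every functional $F$, there are Borel surfaces $g_n$, almost surely integrable along the graph of $X$, such that $A_{g_n}(X)\to F(X)$ in probability.*

The proof also shows that approximation in probability fails for a Gaussian predictor whose reproducing kernel Hilbert space contains two nonzero functions with disjoint supports. Continuous additivity is therefore a real restriction for Brownian motion and Matérn processes. Even so, for any predictor with $m$ continuous derivatives, Lemma A3 shows that every Borel function of $\{X(t),\ldots,X^{(m)}(t)\}$, with $0<t<1$ fixed, can be approximated in probability. For growth curves, an additive model in height can thus imitate any interaction between height, velocity and acceleration at a given age.

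## 3. Approximation in mean square

The restriction $r<1$ and the singularity at $t=1$ cannot be removed from Theorem 1.

*Example* 3. With time rescaled, the simulation design of Müller et al. (2013) is
$$
X(t)=\sin(2\pi t+U_1)+\sin(4\pi t+U_2),
$$
where $U_1,U_2$ are independent and uniform on $[0,2\pi]$. Let $F(X)=\cos(U_2-2U_1)$. For fixed $t$, the angles $a=2\pi t+U_1$ and $b=4\pi t+U_2$ are independent and uniform modulo $2\pi$. The measure-preserving map $(a,b)\mapsto(\pi-a,\pi-b)$ fixes $X(t)$ and changes the sign of $F(X)=\cos(b-2a)$. Hence $E\{F(X)\mid X(t)\}=0$. Whenever $E\{A_{|g|}(X)\}<\infty$, it follows that
$$
E|F(X)-A_g(X)|\geqslant E[F(X)\{F(X)-A_g(X)\}]=1/2 .
$$
This functional has the exact representation (2), yet it is orthogonal to $A_g(X)$ for every bounded surface $g$.

Example 3 depends on algebraic relations among trigonometric functions. We next show that all obstructions to mean square approximation disappear when the basis functions are drawn at random.

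*Property* 2. The predictor is
$$
X=B\eta+\sum_{j=1}^\infty\eta_j\phi_j. \tag{3}
$$
The score sequence $\eta$ has distribution $\nu$ on $\ell^2$, with $E\{\exp(c\|\eta\|)\}<\infty$ for some $c>0$. The loadings $\phi_j$ are independent copies of a centred Gaussian process with continuous paths and infinite-dimensional reproducing kernel Hilbert space $\mathbb H$, and are independent of $\eta$. The operator $B:\ell^2\to\mathbb H$ is bounded and linear, and may be zero.

By the Itô–Nisio and Fubini theorems, for almost all loadings the series converges uniformly for $\nu$-almost all $\eta$. The loadings are drawn once and then held fixed, so that subjects differ only in their scores. The scores may be dependent and non-Gaussian, and the loadings may be rough or analytic.

**Theorem 3.** *Under Property 2, for almost every realization of the loadings, $\{A_g(X):g\in\mathcal G\}$ is dense in $L^2(\nu)$.*

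With finitely many scores, this follows readily from the ridge function criterion of § 1. With infinitely many, one must exclude polynomial relations in infinitely many variables whose coefficients may depend on all the loadings. We do so by a finite generation argument in Wiener chaos.

*Example* 4. Let $X_0$ be any random element of the Sobolev space $H^1[0,1]$ whose norm has an exponential moment. Let $\eta$ be its coordinates in an orthonormal basis of that space, and put $B\eta=X_0$. Take the $\phi_j$ to be $\epsilon$ times independent stationary Ornstein–Uhlenbeck processes. Then (3) is a linear distortion of $X_0$ with $E\|X-X_0\|_\infty=O(\epsilon)$. For every $\epsilon>0$, almost every such distortion makes (1) dense among all square-integrable functionals of $X_0$.

## 4. Prediction and testing with continuously additive models

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ and $(X,Y)$ be independent and identically distributed, with fully observed curves. Write $\theta(X)=E(Y\mid X)$ and $h(u)=e^u/(1+e^u)$. We use the step function basis and the penalty of Müller et al. (2013). Divide the unit square into $p\times p$ equal cells, and let $Z(X)\in\mathbb R^{p^2}$ list the times that the graph of $h\{X(\cdot)\}$ spends in them. For a coefficient array $\gamma$, let $P(\gamma)$ be $p^2$ times the sum of its squared second differences along rows and columns. For $\lambda\geqslant0$, let $\hat\gamma$ be a measurable choice that comes within one of the infimum of
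$$
\sum_{i=1}^n[Y_i-h\{Z(X_i)^{\mathrm T}\gamma\}]^2+\lambda P(\gamma), \tag{4}
$$
and set $\hat\theta(X)=h\{Z(X)^{\mathrm T}\hat\gamma\}$. Let $\tilde\theta$ be the ordinary least squares predictor based on $Z(X)$, truncated to $[-1,1]$.

**Theorem 4.** *Let $0\leqslant Y\leqslant1$, with $\theta$ otherwise arbitrary, and let $p\to\infty$ as $n\to\infty$.*

(a) *Under Property 1, if $p^2/n\to0$ and $\lambda/n\to0$, then $E\{\hat\theta(X)-\theta(X)\}^2\to0$. For binary $Y$, the error rate of the classifier $1\{\hat\theta(X)>1/2\}$ converges to the Bayes error.*

(b) *Under Property 2, for almost every realization of the loadings, $E\{\tilde\theta(X)-\theta(X)\}^2\to0$ for every such response, provided that $p^2\log n/n\to0$.*

Combined with Example 2, part (a) gives consistency for every distribution on $L^2[0,1]\times[0,1]$. Universally consistent functional classifiers are known (Biau et al., 2005). The point here is that a single additive index with a fixed link suffices.

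The choice of loss matters. In Example 3, the label $Y=1\{F(X)>0\}$ is independent of each $X(t)$. By strict concavity, the expected logistic loglikelihood over bounded surfaces is then maximized only when $A_g(X)=0$ almost surely, which gives error rate $1/2$. The classifier obtained from (4) has error rate tending to zero.

The same flexibility rules out specification tests, in the manner of Bahadur & Savage (1956), even if the distributions of the predictor and the error are known.

**Theorem 5.** *Fix a distribution of $X$ with Property 1, an interval $W$ and a sample size $n$. Let $Y=F(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a fixed Lebesgue density. If a test has rejection probability at most $\alpha$ whenever $F=A_g$ with $g\in\mathcal G(W)$, then it has rejection probability at most $\alpha$ for every functional $F$.*

These results give no rates of convergence. The surfaces that we construct oscillate rapidly, and criterion (4) is not convex. There is accordingly no conflict with the rates of Wang & Ruppert (2015). For the predictors considered here, such rates must be attributed to quantitative bounds on the surface, since the additive form alone does not exclude any regression function from the closure of the model.

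## Appendix

### *Identifiability*

Müller et al. (2013) state that, if the covariance operator of $X$ is injective, a surface whose integral vanishes almost surely depends on $t$ alone. This does not hold for surfaces as in Theorem 1(b). Brownian motion presmoothed as in Example 2 has an injective covariance operator and Property 1. Take any nonzero $g_0\in\mathcal G$, choose $\delta$ so that $g_0$ vanishes for $t\geqslant1-\delta$, and let $g$ represent $-A_{g_0}$ as in Theorem 1(b). Then $g_0+g$ has integral zero almost surely and equals $g_0$ for $t\leqslant1-\delta$.

### *Technical details*

The first lemma uses a binary digit form of the Perron tree construction, similar to that of Keich (1999). For $N\geqslant2$ and $e\in\{0,1\}^N$, put
$$
s_e=\sum_{k=1}^Ne_k2^{-k},\qquad x_e=\frac1N\sum_{k=1}^Nke_k2^{-k}.
$$
Let $\kappa_N$ have period one and equal $2^N(1-2^N|u|)_+$ for $|u|\leqslant1/2$. With $K=\lceil N^{1/2}\rceil$ and independent uniform variables $w_1,\ldots,w_K$ on $[0,1]$, define
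$$
S_N(a,b)=2^{-N}\sum_e\kappa_N(a+bs_e-x_e),\qquad \bar S_N(a,b)=\frac1K\sum_{j=1}^KS_N(a+w_j,b).
$$

**Lemma A1.** *The variable $\bar S_N(a,b)$ is nonnegative, has mean one, and has a distribution that does not depend on $a$. As $N\to\infty$, it converges in probability to one if $b>1$ and to zero if $0<b<1$.*

*Proof.* The first assertions follow from periodicity and $\int_0^1\kappa_N=1$. Write
$$
y_e=bs_e-x_e=\sum_{k=1}^Ne_k2^{-k}(b-k/N).
$$
Suppose that $b>1$. Then $y_e\in[0,b]$. If $e$ and $e'$ first differ at position $k$, then
$$
|y_e-y_{e'}|\geqslant(b-k/N)\Big(2^{-k}-\sum_{l=k+1}^N2^{-l}\Big)\geqslant(b-1)2^{-N}.
$$
Counting the points $a+y_e$ within $2^{-N}$ of an integer gives $S_N(a,b)\leqslant(b+2)\{1+2/(b-1)\}$. Thus $\operatorname{var}\{\bar S_N(a,b)\}=O(1/K)$.

Suppose that $0<b<1$, and put $k=\lceil Nb\rceil$. The digits after position $k$ contribute to $y_e$ at most
$$
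\sum_{l>k}2^{-l}(l-k+1)/N\leqslant3\cdot2^{-k}/N
$$
in absolute value. Every $y_e$ lies within this distance of one of $2^k$ points. Hence $\{a\in[0,1]:S_N(a,b)\ne0\}$ has measure at most $6/N+2^{k+1-N}=O(1/N)$, and $\operatorname{pr}\{\bar S_N(a,b)\neq0\}=O(K/N)$. □

Fix $0<r<1$ and $W$. Let $\mathcal C$ be the closure of $\{A_g(X):g\in\mathcal G(W),\,g\geqslant0\}$ in the metric $E|\xi-\xi'|^r$. It is closed under sums and under multiplication by nonnegative constants.

Consider processes on $W$ that are measurable functions of $X$, and let $U$ be one with continuously differentiable paths. Call a process $\Gamma$ *admissible for* $U$ if it is nonnegative, is bounded by a constant, has continuous paths, and satisfies $\Gamma(t)f\{U(t)\}\in\mathcal C$ for every $t\in W$ and every bounded continuous $f\geqslant0$.

**Lemma A2.** *If $\Gamma$ is admissible for $U$ and $\psi\geqslant0$ is bounded, continuous and monotone, then $\Gamma\psi(U')$ is admissible for $U$.*

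*Proof.* Each process $\Gamma f(U)$ is again admissible. It therefore suffices to prove that $\Gamma(t)\psi\{U'(t)\}\in\mathcal C$ for fixed $t$, and we may assume $\Gamma\leqslant1$. The function $\psi$ is a uniform limit of nonnegative combinations of the constant one and indicators $1\{\sigma(\cdot-c)>0\}$, where $\sigma=\pm1$ and $c$ is not an atom of $U'(t)$. It is enough to treat one such indicator.

For $L>0$, put
$$
V(s)=s+\sigma\{U(s)-cs\}/L,\qquad b=V'(t).
$$
The indicator, evaluated at $U'(t)$, equals $1(b>1)$ for every $L$. Also $b\ne1$ almost surely, and $\operatorname{pr}(b\leqslant0)\to0$ as $L\to\infty$. For $\delta>0$ with $[t,t+\delta]\subset W$, define
$$
Q=\frac1{K2^N}\sum_{j=1}^K\sum_e\Gamma(t+\delta s_e)\,\kappa_N\{w_j+V(t+\delta s_e)/\delta-x_e\}.
$$
For each fixed value of $(w_1,\ldots,w_K)$, admissibility gives $Q\in\mathcal C$.

Now let the $w_j$ be random and independent of $X$. For fixed $N$ and $L$, as $\delta\to0$,
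$$
V(t+\delta s_e)/\delta=V(t)/\delta+bs_e+o(1).
$$
Since $\kappa_N$ is bounded and uniformly continuous, $Q-\Gamma(t)\bar S_N\{V(t)/\delta,b\}$ tends to zero pointwise and boundedly. The distribution of $\bar S_N$ does not depend on its first argument, so
$$
\limsup_{\delta\to0}E|Q-\Gamma(t)1(b>1)|^r\leqslant E\{d_N(b)\},\qquad d_N(u)=E|\bar S_N(0,u)-1(u>1)|^r .
$$
The variables $\bar S_N(0,u)$ are nonnegative with mean one. As $r<1$, this gives $d_N\leqslant2$ and uniform integrability of their $r$th powers. By Lemma A1, $d_N(u)\to0$ for $u>0$, $u\neq1$. Consequently
$$
\limsup_{N\to\infty}E\{d_N(b)\}\leqslant2\operatorname{pr}(b\leqslant0).
$$
Choosing $L$, then $N$, then $\delta$ makes $E|Q-\Gamma(t)1(b>1)|^r$ arbitrarily small. By Fubini's theorem, some fixed value of $(w_1,\ldots,w_K)$ does at least as well. □

**Lemma A3.** *Suppose that the paths of $X$ are $m$ times continuously differentiable on $W$, and let $t\in W$. Every nonnegative Borel function of $J_m(t)=\{X(t),\ldots,X^{(m)}(t)\}$ with finite $r$th moment belongs to $\mathcal C$.*

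*Proof.* It suffices to treat products $\prod_{i=0}^mf_i\{X^{(i)}(t)\}$ of tent functions $f_i(u)=(1-|u-c_i|/a)_+$ with $a>0$. Indeed, by multilinear interpolation, nonnegative combinations of such products uniformly approximate every nonnegative continuous function of compact support on $\mathbb R^{m+1}$. The latter functions are dense in the nonnegative part of $L^r$ for any Borel probability measure.

For $m=0$, take $g(s,x)=\chi(s)f(x)$. Here $\chi$ is a smooth probability density with support shrinking to $t$, and $f\geqslant0$ is a smooth compactly supported uniform approximation to $f_0$.

For the step from $m$ to $m+1$, the induction hypothesis shows that $\Gamma=\prod_{i=0}^mf_i(X^{(i)})$ is admissible for $U=X^{(m)}$. A tent function is the product of a nondecreasing and a nonincreasing continuous function with values in $[0,1]$. Two applications of Lemma A2 give $\Gamma(t)f_{m+1}\{X^{(m+1)}(t)\}\in\mathcal C$. □

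*Proof of Theorem* 1. Let $F\geqslant0$ be bounded, and fix $t\in W$. Property 1 and martingale convergence give $E\{F(X)\mid J_m(t)\}\to F(X)$ in $L^1$. By Lemma A3, $F(X)\in\mathcal C$. Truncation extends this to all $F\geqslant0$ with finite $r$th moment, and writing $F=F^+-F^-$ completes part (a).

For part (b), replace the distribution of $X$ by the equivalent one with density proportional to $1/(1+|F|)$. This affects neither Property 1 nor the conclusion, so we may assume $E|F(X)|^r<\infty$ with $r=1/2$. Let $W_k=(1-2^{1-k}\delta,\,1-2^{-k}\delta)$ for $k\geqslant1$, and $R_0=F(X)$. Using part (a), choose successively nonnegative $g_k^+,g_k^-\in\mathcal G(W_k)$ such that
$$
E|R_{k-1}^\pm-A_{g_k^\pm}(X)|^r\leqslant2^{-k-1},
$$
and put $R_k=R_{k-1}-A_{g_k^+}(X)+A_{g_k^-}(X)$. Successive correction on shrinking intervals is the device used by Dudley (1977) for Itô integrals.

We have $E|R_k|^r\leqslant2^{-k}$ for $k\geqslant1$, so $R_k\to0$ almost surely. The sum $g=\sum_k(g_k^+-g_k^-)$ is locally finite, and hence smooth, on $[0,1)\times\mathbb R$. Subadditivity of $u\mapsto u^r$ gives
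$$
E[\{A_{|g|}(X)\}^r]\leqslant\sum_{k\geqslant1}\big(E|R_{k-1}|^r+2^{-k}\big)<\infty .
$$
Thus the integral converges absolutely almost surely, and $A_g(X)=\lim_k(R_0-R_k)=F(X)$. □

*Proof of Theorem* 2. We use the Denjoy–Carleman theorem (Hörmander, 1990, Theorems 1.3.5 and 1.3.8). If the series in (i) diverges, a member of $C\{M_k\}$ is determined by its derivatives at any one point. If it converges, every open subinterval supports a nonzero member.

Assume (i). The functions satisfying the defining bounds for a given integer $a$ form a compact subset of $C[0,1]$. By the Arzelà–Ascoli theorem, the map $x\mapsto\{x^{(k)}(t)\}_{k\geqslant0}$ is continuous on each of these sets. It is injective on their union, so its inverse is Borel. Property 1 follows, and Theorem 1 gives (ii). Clearly (ii) implies (iii).

If (i) fails, choose nonzero $u_1,u_2\in C\{M_k\}$ with disjoint supports. Let $X=\xi_1u_1+\xi_2u_2$, with independent standard normal $\xi_1,\xi_2$. At each time one of $u_1,u_2$ vanishes, so
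$$
A_g(x+u_1+u_2)-A_g(x+u_1)-A_g(x+u_2)+A_g(x)=0 \tag{A1}
$$
whenever the integrals exist. The distributions of $X$, $X+u_1$, $X+u_2$ and $X+u_1+u_2$ are equivalent. By passing to an almost surely convergent subsequence, any limit $F$ as in (iii) satisfies (A1) at almost every $x$. For $F(x)=\int xu_1\int xu_2$, however, the left-hand side is $\int u_1^2\int u_2^2>0$. By the Cameron–Martin theorem, the same argument applies to every Gaussian process whose reproducing kernel Hilbert space contains such $u_1,u_2$. □

*Proof of Theorem* 3. *Step* 1: *reduction.* Since $\mathbb H$ is infinite-dimensional and the paths are continuous, there are $t_1,t_2,\ldots\in(0,1)$ for which the variables $\phi_1(t_i)$ are linearly independent. Gram–Schmidt orthogonalization gives functionals $\ell_m(x)=\sum_{i\leqslant m}c_{mi}x(t_i)$, with $c_{mm}\ne0$, such that the variables $\zeta_{mj}=\ell_m(\phi_j)$ are independent standard normal. With $\ell=(\ell_m)_{m\geqslant1}$ and $a(\eta)=\ell(B\eta)$,
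$$
\ell(X)=a(\eta)+\zeta\eta,\qquad\|a(\eta)\|\leqslant\|B\|\,\|\eta\|,
$$
the bound being Bessel's inequality in $\mathbb H$. In this proof, $E$ refers to $\zeta$, and integration over $\eta$ is written explicitly.

Polynomials in finitely many scores are dense in $L^2(\nu)$, by the exponential moment and martingale convergence. Almost surely, all powers $X(t_i)^k$, $k\geqslant0$, lie in $L^2(\nu)$. The surfaces $\chi(s)f(x)$ used in Lemma A3, with $f$ now of either sign, show that these powers lie in the closure of $\{A_g(X):g\in\mathcal G\}$.

Fix a monomial $\pi(\eta)$ of degree $k\geqslant1$. Let $G$ be the residual of its projection in $L^2(\nu)$ on the closed span of $\{X(t_i)^k:i\geqslant1\}$. As a limit of residuals from finite projections, $G$ is a measurable function of $\zeta$, and $\|G\|_\nu\leqslant\|\pi\|_\nu$. There are countably many monomials, so it suffices to prove that $G=0$ almost surely. Suppose not. Since $\pi$ and $X$ vanish at $\eta=0$, we may condition on $\eta\ne0$.

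*Step* 2: *an ideal in Wiener chaos.* Let $z=(z_m)$ be a standard normal sequence. Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of square-integrable functions of $z$, and $H_\beta$ for the orthonormal Hermite polynomials. Let $\mathcal R_j$ be the closed span of the $H_\beta$ with $|\beta|\in\{j,j-2,\ldots\}$. Homogeneous polynomials of degree $j$ are dense in $\mathcal R_j$, because $n^{-1}\sum_{m\leqslant n}z_m^2\to1$ in every $L^s$, $s<\infty$.

Below, all degrees are at most $k$, and $C$ denotes constants depending only on $\pi$, $\nu$ and $B$. Hypercontractivity (Janson, 1997, Ch. 5) gives $\|v\|_4\leqslant C\|v\|_2$. Hence $\|vw\|_2\leqslant C\|v\|_2\|w\|_2$ and $\mathcal R_i\mathcal R_j\subset\mathcal R_{i+j}$. Differentiation in a direction $a\in\ell^2$ has norm at most $k^{1/2}\|a\|$ on polynomials of degree at most $k$. Taylor's formula therefore gives
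$$
\|v(\cdot+a)-v(\cdot+a')\|_2\leqslant C\|a-a'\|\,\|v\|_2\qquad(\|a\|,\|a'\|\leqslant\|B\|). \tag{A2}
$$

For $0\leqslant j\leqslant k$ and $v\in\mathcal R_j$, define
$$
T_jv=\|\eta\|^jv\{\ell(X)/\|\eta\|\},\qquad D_jv=\int G\,(T_jv)\,\eta^{\otimes(k-j)}\,\mathrm d\nu,\qquad b_j(v)^2=E\|D_jv\|^2,
$$
using the Hilbert norm on tensors. For fixed $\eta$, the sequence $\ell(X)/\|\eta\|$ is standard normal apart from a shift of norm at most $\|B\|$. The Cauchy–Schwarz inequality and (A2) give $b_j(v)\leqslant C\|v\|_2$. Thus $I_j=\{v\in\mathcal R_j:b_j(v)=0\}$ is a closed subspace.

Let $\Lambda_i$ be the linear form in $z_1,\ldots,z_i$ for which $\Lambda_i\{\ell(x)\}=x(t_i)$. Then
$$
I_0=\{0\},\qquad\Lambda_i^k\in I_k\quad(i\geqslant1),\qquad I_i\mathcal R_{j-i}\subset I_j\quad(i<j\leqslant k). \tag{A3}
$$
The first assertion holds because $D_01$ has the entry $\int G\pi\,\mathrm d\nu=\|G\|_\nu^2$. The second holds because $T_k\Lambda_i^k=X(t_i)^k$.

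For the third, let $w\in I_i$ with $i<k$. We have $T_{i+1}(z_mw)=\ell_m(X)T_iw$. Now $\ell_m(X)$ is a limit, in all joint moments of $(\zeta,\eta)$, of finite linear combinations of the $\eta_l$ with coefficients depending only on $\zeta$. Each tensor $\int G(T_iw)\eta_l\,\eta^{\otimes(k-i-1)}\,\mathrm d\nu$ is a slice of $D_iw=0$. By Hölder's inequality, $z_mw\in I_{i+1}$. Iteration and the density of homogeneous polynomials complete the proof of (A3).

*Step* 3: *separating the first $M$ coordinates.* Let $\Pi_M$ be conditional expectation given $z_1,\ldots,z_M$. Expand $v\in\mathcal R_j$ as
$$
v=\sum_\beta v_\beta^MH_\beta,\qquad v_\beta^M\in\Pi_M\mathcal R_{j-|\beta|},
$$
where $\beta$ ranges over multi-indices supported on $\{m>M\}$. We claim that there are numbers $\epsilon_M\to0$ such that
$$
\sum_\beta b_{j-|\beta|}(v_\beta^M)^2\leqslant4\epsilon_M^2\qquad(v\in I_j,\ \|v\|_2=1). \tag{A4}
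$$

Let $G_M$ be the conditional expectation of $G$ given the first $M$ rows of $\zeta$. Define $T_j^M$ and $b_j^M$ by replacing $G$ with $G_M$, and $a_m(\eta)$ with zero for $m>M$. The Cauchy–Schwarz inequality, hypercontractivity and (A2) yield $|b_j(v)-b_j^M(v)|\leqslant\epsilon_M\|v\|_2$ on every $\mathcal R_j$, where
$$
\epsilon_M=C\big(E\|G-G_M\|_\nu^4\big)^{1/4}+C\Big\{\int\|\eta\|^{2k-2}\sum_{m>M}a_m(\eta)^2\,\mathrm d\nu\Big\}^{1/2}.
$$
This tends to zero by martingale convergence and dominated convergence. Next,
$$
b_j^M(v)^2=E\iint G_M(\eta)G_M(\eta')\,T_j^Mv(\eta)\,T_j^Mv(\eta')\,(\eta^{\mathrm T}\eta')^{k-j}\,\mathrm d\nu(\eta)\,\mathrm d\nu(\eta').
$$
For $\beta$ supported on $\{m>M\}$, the variables $T^M_{|\beta|}H_\beta$ are independent of the first $M$ rows of $\zeta$. Mehler's formula gives
$$
E\{T^M_{|\beta|}H_\beta(\eta)\,T^M_{|\beta'|}H_{\beta'}(\eta')\}=1(\beta=\beta')(\eta^{\mathrm T}\eta')^{|\beta|}.
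$$
It follows that $b_j^M(v)^2=\sum_\beta b^M_{j-|\beta|}(v_\beta^M)^2$, first for polynomials and then by continuity. For $v$ as in (A4), we have $b_j^M(v)\leqslant\epsilon_M$ and $\sum_\beta\|v_\beta^M\|_2^2=1$. Minkowski's inequality now proves (A4).

*Step* 4: *finite generation.* For $1\leqslant j\leqslant k$, let $\mathcal N_j$ consist of the elements of $I_j$ orthogonal to $I_i\mathcal R_{j-i}$ for all $i<j$. We show that $\mathcal N_j$ is finite-dimensional. The use of limits of partial traces is inspired by the localization method of Lewin (2011).

Suppose that $(v_n)$ is an infinite orthonormal sequence in $\mathcal N_j$. Along a diagonal subsequence, the limits
$$
\rho_d^M=\lim_{n\to\infty}\sum_{|\beta|=d}v_{n,\beta}^M\otimes v_{n,\beta}^M\qquad(0\leqslant d\leqslant j)
$$
exist for every $M$, as nonnegative operators on the finite-dimensional spaces $\Pi_M\mathcal R_{j-d}$. For each $M$ their traces sum to one. Since $v_n\to0$ weakly, $\rho_0^M=0$. Let $d\geqslant1$ be the least index such that $\rho_d^M\ne0$ for some $M$.

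Let $M<M'$. If $\beta$ is supported on $\{m>M'\}$, then $v^M_{n,\beta}=\Pi_Mv^{M'}_{n,\beta}$. The remaining coefficients $v^M_{n,\beta}$ with $|\beta|=d$ have total squared norm at most $\sum_{|\beta'|<d}\|v^{M'}_{n,\beta'}\|_2^2$. This tends to zero by the minimality of $d$. Therefore $\rho_d^M=\Pi_M\rho_d^{M'}\Pi_M$. As the traces are at most one, there is a nonzero nonnegative trace class operator $\rho$ on $\mathcal R_{j-d}$ with $\rho_d^M=\Pi_M\rho\Pi_M$ for all $M$.

Let $w$ be a unit eigenvector of $\rho$ with eigenvalue $\mu>0$. Then $\rho_d^M\geqslant\mu\,\Pi_Mw\otimes\Pi_Mw$. Since $b_{j-d}^2$ is a nonnegative quadratic form, (A4) gives $\mu\,b_{j-d}(\Pi_Mw)^2\leqslant4\epsilon_M^2$. Letting $M\to\infty$ shows that $w\in I_{j-d}$.

For fixed $M$, put $q_n=\sum_{|\beta|=d}\langle v_{n,\beta}^M,w\rangle H_\beta$. Then $q_n\in\mathcal R_d$ and $\|q_n\|_2\leqslant1$. By the definition of $\mathcal N_j$,
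$$
0=\langle v_n,wq_n\rangle\geqslant\langle v_n,(\Pi_Mw)q_n\rangle-C\|w-\Pi_Mw\|_2
=\sum_{|\beta|=d}\langle v_{n,\beta}^M,w\rangle^2-C\|w-\Pi_Mw\|_2 .
$$
Letting $n\to\infty$ and then $M\to\infty$ gives $0\geqslant\mu$, which is impossible.

*Step* 5: *counting dimensions.* Choose an integer $L>\sum_{j=1}^k\dim\mathcal N_j$. For $v\in\mathcal R_j$, let $\sigma_j(v)$ be the homogeneous part of degree $j$ of the polynomial $\Pi_Lv$. The map $\sigma_j$ is continuous. If $v$ is a homogeneous polynomial of degree $j$, then $\sigma_j(v)=v(z_1,\ldots,z_L,0,0,\ldots)$. By density,
$$
\sigma_{i+j}(vw)=\sigma_i(v)\sigma_j(w)\qquad(v\in\mathcal R_i,\ w\in\mathcal R_j).
$$

Applying the maps $\sigma_j$ to bases of the $\mathcal N_j$ produces fewer than $L$ homogeneous polynomials in $L$ variables, each zero or of positive degree. By the projective dimension theorem (Hartshorne, 1977, Theorem I.7.2), they have a common zero $u\in\mathbb C^L\setminus\{0\}$. Each $I_j$ is the closed span of $\mathcal N_j$ and the products $I_i\mathcal R_{j-i}$, $i<j$. Induction from $I_0=\{0\}$ thus gives $\sigma_j(v)(u)=0$ for all $v\in I_j$. By (A3), $\Lambda_i(u)^k=0$ for $i=1,\ldots,L$. These linear forms are linearly independent, so $u=0$, a contradiction. □

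*Proof of Theorem* 4. For $g\in\mathcal G$, the function $(t,y)\mapsto g\{t,h^{-1}(y)\}$ is smooth and compactly supported in the open unit square. Its values $\gamma^g$ at the cell midpoints satisfy
$$
\sup_x|Z(x)^{\mathrm T}\gamma^g-A_g(x)|=O(1/p),\qquad P(\gamma^g)=O(1). \tag{A5}
$$

Let $R(\gamma)=E[Y-h\{Z(X)^{\mathrm T}\gamma\}]^2$, let $R_n$ be its empirical version, and put $\Delta_n=\sup_\gamma|R_n(\gamma)-R(\gamma)|$. The functions $h(Z^{\mathrm T}\gamma)$ form a Vapnik–Chervonenkis subgraph class of index at most $p^2+2$, and the loss is bounded and Lipschitz on $[0,1]^2$. Hence $E(\Delta_n)=O(pn^{-1/2})$ (van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). By the definition of $\hat\gamma$,
$$
R(\hat\gamma)\leqslant R(\gamma^g)+2\Delta_n+\{\lambda P(\gamma^g)+1\}/n .
$$
Subtracting $E\{Y-\theta(X)\}^2$ and using (A5), we obtain
$$
\limsup_{n\to\infty}E\{\hat\theta(X)-\theta(X)\}^2\leqslant\inf_{g\in\mathcal G}E[h\{A_g(X)\}-\theta(X)]^2 .
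$$
To see that the infimum is zero, truncate $\theta$ to $[\epsilon,1-\epsilon]$, apply Theorem 1(a) to its image under $h^{-1}$, and use bounded convergence. The excess classification error is at most $2E|\hat\theta(X)-\theta(X)|$. This proves (a).

For (b), Theorem 11.3 of Györfi et al. (2002) on truncated least squares in a linear space of dimension at most $p^2$ gives
$$
E\{\tilde\theta(X)-\theta(X)\}^2\leqslant Cp^2(1+\log n)/n+8\inf_\gamma E\{Z(X)^{\mathrm T}\gamma-\theta(X)\}^2,
$$
with an absolute constant $C$. That theorem is stated for Euclidean predictors and transfers to $C[0,1]$ by a Borel isomorphism. The infimum tends to zero by (A5) and Theorem 3. □

*Proof of Theorem* 5. Let $f$ be the error density, and put $\omega(u)=\frac12\int|f(y-u)-f(y)|\,\mathrm dy$. Then $\omega\leqslant1$, and $\omega(u)\to0$ as $u\to0$. By Theorem 1(a) and truncation, there are $g_l\in\mathcal G(W)$ with $A_{g_l}(X)\to F(X)$ in probability. The total variation distance between the distributions of the sample under $A_{g_l}$ and under $F$ is at most $nE[\omega\{F(X)-A_{g_l}(X)\}]$, which tends to zero as $l\to\infty$. The rejection probabilities therefore converge. □
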